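# The Worst-Case Price of Class Imbalance in Softmax Regression and Why Full-Batch Adam Also Pays It

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunstner et al. (2024) link the advantage of Adam on language models to heavy-tailed class imbalance, and prove on a toy problem that sign descent learns all classes at the same speed. We determine how much of this insensitivity survives in the worst case. We consider separable softmax regression problems with $c$ classes, in arbitrary dimension, that are well conditioned when the classes have equal weight.

For any class frequencies $\pi$, we construct such a problem on which full-batch Adam, sign descent and Muon, started at zero with any hyperparameters, leave the loss of every class near or above its initial value for $\Omega(\sqrt c\,\|\pi\|_2)$ steps. After a method-dependent rotation, the same holds for every deterministic first-order method. Under Zipf's law this is $\Omega(\sqrt c/\log c)$ steps, which Nesterov's method matches up to a logarithm. On the same data, gradient descent on the class-balanced loss reduces that loss by any fixed factor in $O(1)$ steps.

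For a larger family of methods, which may backpropagate any label-independent prediction, the bound is tight up to constants for every $\pi$. On power-law frequencies, the cost becomes polynomial in $c$ exactly when the exponent exceeds $1/2$.

## 1 Introduction

Word frequencies span many orders of magnitude, and rare words together make up much of a corpus. Kunstner et al. (2024) showed experimentally that this imbalance stalls gradient descent (GD) on rare classes and affects Adam far less. They supported the finding with a theorem on a dataset where every input of class $k$ is the basis vector $e_k$. There, gradient flow fits a class of frequency $\pi_k$ at rate $1/(\pi_kt)$, while continuous-time sign descent does not depend on $\pi_k$. They cautioned that this dataset favors sign descent and can be solved by one large step. They also observed that upweighting class $k$ by $1/\sqrt{\pi_k}$ reliably helps SGD.

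Later work found similar separations on other models. These include bigrams with the squared loss (Kunstner and Bach, 2025), softmax unigrams (Yadav et al., 2025), and softmax bigrams under a random model for the oscillations of sign descent (Benhaim et al., 2026). Tsiolis et al. (2026) show that SGD learns the classes of a Gaussian mixture in order of frequency. Lezane et al. (2026) bound the time at which several continuous-time methods start responding to a minority group. These results analyze particular algorithms. They leave open whether Adam, or a better optimizer, is insensitive to class frequencies on every problem whose balanced version is easy.

Lower bounds for whole families of methods are known for smooth convex functions (Nemirovski and Yudin, 1983; Nesterov, 2004), binary logistic regression (Ouyang and Squires, 2019), and linear separability (Kornowski and Shamir, 2024; Zhang et al., 2025). They measure the cost of poor conditioning or a small margin and do not isolate the effect of the class frequencies. For that, we need a dataset that is easy under one weighting of the classes and hard under another.

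### 1.1 Contributions

We ask: *if a problem is easy when its classes are balanced, how many steps can imbalance cost the best optimizer?* For separable softmax regression and deterministic full-batch methods, the answer is governed by

$$\kappa(\pi)=\sqrt c\,\|\pi\|_2\in[1,\sqrt c].$$

**Every deterministic first-order method needs $\Omega(\kappa(\pi))$ steps in the worst case.** Theorem 1 holds for every $\pi$ and keeps the loss of all classes high simultaneously. One explicit high-dimensional dataset works for GD, Adam, sign descent and Muon started at zero, whatever their step-size schedules and momentum.

**The bound is tight.** Under Zipf's law, Nesterov's method matches it up to a factor $\log c$. The lower bound also covers a larger family that we call label-blind methods. Theorem 2 gives a method in that family that matches it up to constants for every $\pi$.

**Power laws have a threshold at exponent $1/2$.** If $\pi_k\propto k^{-\alpha}$ with $\alpha<1/2$, averaged GD with a large step-size reduces the loss by any fixed factor in a number of steps independent of $c$. If $\alpha>1/2$, every deterministic first-order method needs polynomially many steps in the worst case.

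**Reweighting achieves what a change of optimizer cannot.** Under Zipf's law, $1/\sqrt{\pi_k}$ is the mildest power reweighting that removes the polynomial worst-case cost of reducing the class-balanced loss (Corollary 4).

These results do not contradict the observed benefit of Adam. They show that any general proof of its insensitivity to imbalance must use more about the data than the conditioning of the balanced problem.

## 2 The price of class imbalance

### 2.1 Problems that are easy when balanced

A dataset consists of finitely supported input distributions $\mu_1,\dots,\mu_c$ on $\mathbb R^d$, one per class, with $c\ge2$. Write $\sigma$ for the softmax. For $W\in\mathbb R^{c\times d}$ and positive frequencies $\pi$, the class losses, training loss and class-balanced loss are

$$\ell_k(W)=\mathbb E_{x\sim\mu_k}[-\log\sigma(Wx)_k],\qquad \mathcal L_\pi=\sum_k\pi_k\ell_k,\qquad \bar{\mathcal L}=\frac1c\sum_k\ell_k.$$

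All equal $\log c$ at $W=0$. We write $\mathbb E_\pi$ for the expectation over $y\sim\pi$ and $x\sim\mu_y$.

**Assumption 1 (balanced conditioning $R$).** *The inputs are scaled so that $\sum_k\mathbb E_{\mu_k}[xx^\top]\preceq I$. There is a matrix $W^*$ with $\|W^*\|_F\le R\sqrt c$ such that*

$$(W^*x)_k\ge(W^*x)_j+1\qquad\text{for all }j\ne k\text{ and }x\in\operatorname{supp}\mu_k.$$

The assumption does not involve $\pi$. The balanced loss is $1/(2c)$-smooth, so $R^2$ bounds the usual product of smoothness and squared norm of a solution. The toy problem of Kunstner et al. (2024) satisfies the assumption with $W^*=I$ and $R=1$. We think of $R$ as a constant while $c$ grows.

### 2.2 Methods that do not reweight classes

At step $t=0,1,\dots$, a method chooses a matrix $W_t$ and a function $\phi_t$ with values in $\mathbb R^c$. It receives the class losses at $W_t$ and the matrix

$$G_t=\mathbb E_\pi\Big[\big(\phi_t(W_0x,\dots,W_tx)-e_y\big)x^\top\Big].\tag{1}$$

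After $T$ steps it returns a matrix $\widehat W$. Its choices are deterministic functions of the previous answers and may depend on $\pi,R,d$ and $T$.

We call such a method **label-blind**, because $\phi_t$ sees the logit history of a sample but not its label. A **first-order method** is the special case $\phi_t=\sigma(W_tx)$, for which $G_t=\nabla\mathcal L_\pi(W_t)$. Label-blind methods can also compute Hessian-vector products in a constant number of steps.

A method is **column-respecting** if each query, and the output, has a nonzero column only where an earlier answer $G_s$ does. When started at zero, this includes GD with momentum, normalized GD, Adam, AdamW, sign descent, Shampoo and Muon, with arbitrary hyperparameters. We use the conventions that $\operatorname{sign}(0)=0/0=0$ and that orthogonalization keeps zero singular values at zero.

### 2.3 A lower bound for every class distribution

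**Theorem 1.** *Let $\pi$ be any positive class frequencies, $\delta\in(0,1/2]$ and $R\ge20/\sqrt\delta$. Let $T$ be an integer with*

$$1\le T\le\frac{\delta^2}{200}\,R\,\kappa(\pi).$$

*There is a dataset satisfying Assumption 1 on which every column-respecting label-blind method, after $T$ steps, has*

$$\ell_k(\widehat W)\ge(1-\delta)^3\log c\qquad\text{for every class }k.$$

*For any other deterministic label-blind method, the same holds after an isometric embedding of the inputs into a larger space. The embedding depends on the method.*

The proof is in Appendix A, where we also show that all inputs can have the same norm and discuss a bias term. Because the conclusion holds class by class, it bounds both $\mathcal L_\pi$ and $\bar{\mathcal L}$.

### 2.4 Matching upper bounds

**Theorem 2.** *Under Assumption 1, for any $\pi$ and $T\ge1$, the following methods return a matrix with $\mathcal L_\pi(\widehat W)\le1/c+E_T\log c$ after $T$ steps.*

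| | Method | $E_T$ |
|---|---|---|
| (a) | Averaged GD with a tuned constant step-size | $\sqrt8\,R\kappa(\pi)/\sqrt T$ |
| (b) | Projected accelerated GD | $4R^2c\,\pi_{\max}\log c\,/\,T^2$ |
| (c) | The label-blind method of Section 3.2 | $5R\kappa(\pi)/T$ |

Parts (a) and (b) follow from classical analyses once the constants of the loss are computed. Part (c) attains the lower bound. All three are proved in Appendix B.

**Corollary 3.** *Fix $\varepsilon\in(0,1)$, and let $R$ and $c$ exceed constants depending only on $\varepsilon$. For every $\pi$, the least number of steps in which a deterministic label-blind method can guarantee $\mathcal L_\pi(\widehat W)\le\varepsilon\log c$, on all datasets satisfying Assumption 1 in any dimension, is*

$$\Theta\big(R\sqrt c\,\|\pi\|_2\big).$$

*For deterministic first-order methods, it is $\Omega(R\kappa(\pi))$ and $O\big(\min\{R^2\kappa(\pi)^2,\ R\sqrt{c\,\pi_{\max}\log c}\}\big)$. The implied constants depend only on $\varepsilon$.*

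Uniform classes have $\kappa=1$. Imbalance therefore multiplies the optimal number of label-blind steps by $\kappa(\pi)$, up to constants.

### 2.5 Power laws and reweighting

For $\pi_k\propto k^{-\alpha}$, with $\alpha,R,\varepsilon$ fixed, Corollary 3 gives the following orders.

| Exponent | Label-blind optimum, and first-order lower bound | First-order upper bound |
|---|---|---|
| $0\le\alpha<1/2$ | $1$ | $1$ |
| $\alpha=1/2$ | $\sqrt{\log c}$ | $\log c$ |
| $1/2<\alpha<1$ | $c^{\alpha-1/2}$ | $\min\{c^{2\alpha-1},\,c^{\alpha/2}\sqrt{\log c}\}$ |
| $\alpha=1$ (Zipf) | $\sqrt c/\log c$ | $\sqrt c$ |
| $\alpha>1$ | $\sqrt c$ | $\sqrt{c\log c}$ |

The first row shows that a polynomially large ratio $\pi_{\max}/\pi_{\min}$ can be harmless. There GD uses a step-size of order $c\log c$, far above the scale $1/\pi_{\max}$ suggested by a quadratic model. This is possible because the gradient of the cross-entropy is bounded.

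Reweighting the loss moves a problem between the rows of the table.

**Corollary 4.** *Fix $\varepsilon$ and $R$ as in Corollary 3, and fix $\beta\in[0,1]$. Let $\pi_k\propto1/k$, and train with the loss of class $k$ multiplied by $\pi_k^{-\beta}$. As $c\to\infty$, guaranteeing $\bar{\mathcal L}(\widehat W)\le\varepsilon\log c$ under Assumption 1 takes:*

- *$\Omega(\sqrt c/\log c)$ steps for every deterministic label-blind method if $\beta=0$;*
- *$\Omega(c^{1/2-\beta})$ steps for every such method if $0<\beta<1/2$;*
- *$O(\log c)$ steps of averaged GD if $\beta=1/2$;*
- *$O(1)$ steps of averaged GD if $\beta>1/2$.*

The upper bounds hold on every dataset satisfying Assumption 1, including the hard dataset for $\beta=0$. On that dataset, the inputs, the model and the evaluation criterion are the same in both cases, and only the class weights in the gradient differ. Both corollaries are proved in Appendix C.

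## 3 An investigation of the worst case

### 3.1 Intuition: how frequent classes hide rare ones

Two natural constructions fail. Placing a classical hard function inside each class makes the balanced problem hard as well. Making the gradient of a rare class small is also insufficient. At $W=0$, row $k$ of the gradient is $-\pi_k\mathbb E_{\mu_k}[x]$ plus a vector shared by all rows, so an optimizer can rescale the signal of each class separately.

We instead make the signal cancel. Ignoring scale factors, give a rare class $k$ the inputs $v_i$ and $u-v_i$ for $i=1,\dots,n$, where all these directions are orthogonal. The class mean reveals only $u$. Once $u$ is learned, the two groups receive different predictions, and the next gradient would reveal $\sum_iv_i$.

To prevent this, we add *masking* samples from a frequent class $j$. Their inputs are multiples of $v_i-v_{i+1}$, with or without the offset $u$. Until the optimizer uses those coordinates, each masking sample receives the same prediction as one of the two rare groups. Their lengths vary linearly with $i$, so neighboring samples cancel the rare class's contribution to coordinate $v_i$.

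*Proof idea for Theorem 1.* Suppose the losses of classes $k$ and $j$ are multiplied by $w_k$ and $w_j$. If $v_i$ and its neighbors are still unused, column $v_i$ of the gradient is proportional to

$$(w_k-w_j)\,(\phi^{0}-\phi^{u}),$$

where $\phi^0$ and $\phi^u$ are the predictions on the two groups. Without reweighting, this is zero whatever the predictions are. The optimizer must then discover the coordinates one at a time from the ends of the chain.

A longer chain needs longer masking inputs, and Assumption 1 limits their second moment *within their class*. Their effect on the gradient, however, is multiplied by $\pi_j$. More frequent classes can therefore hide longer chains. Sharing the masking among classes in proportion to $\pi_j^2$ allows length of order $R\sqrt c\,\|\pi\|_2$. ∎

The chain of differences and the rotation argument come from the classical lower bounds (Nemirovski and Yudin, 1983; Nesterov, 2004; Carmon et al., 2020). Chains for logistic losses appear in Ouyang and Squires (2019) and Zhang et al. (2025). What we add is the cancellation between classes, which creates a chain under $\pi$ while keeping the balanced problem well conditioned. It also gives a worst-case justification for methods that use per-class gradients (Anand et al., 1993; Francazi et al., 2023).

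### 3.2 Normalizing per sample attains the bound

The quantity $\|\pi\|_2$ enters the upper bounds through Cauchy–Schwarz. For any matrix $V$, Assumption 1 gives

$$\mathbb E_\pi\|Vx\|\le\|\pi\|_2\Big(\sum_k\mathbb E_{\mu_k}\|Vx\|^2\Big)^{1/2}\le\|\pi\|_2\|V\|_F.\tag{2}$$

Smoothness-based methods instead pay for $\mathbb E_\pi\|Vx\|^2$, which is controlled by $\pi_{\max}$. To accelerate while paying only for (2), we damp the prediction of each sample according to how much its logits have moved.

Start at $W_0=0$. For an input $x$, let $z_t=W_tx$ and $\lambda_t=\big(\sum_{s=1}^t\|z_s-z_{s-1}\|^2\big)^{1/2}$. With $H$ the Shannon entropy on the probability simplex $\Delta_c$, use

$$\phi_t=\arg\max_{p\in\Delta_c}\Big\{\Big\langle p,\ z_t+\sum_{s=1}^tz_s\Big\rangle+(t+1)H(p)-\frac{\lambda_t}2\|p\|^2\Big\},\qquad W_{t+1}=W_t-\eta G_t.\tag{3}$$

The output is $\widehat W=\frac1T\sum_{t=1}^TW_t$. Without the last term in the maximization, $\phi_t$ would be the softmax of an average of past logits.

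This is an optimistic primal-dual method in the style of Rakhlin and Sridharan (2013) and Wang and Abernethy (2018), with one adaptive dual step-size per sample. It is also related to the diagonal preconditioning of Pock and Chambolle (2011). The regret argument follows that literature. Our observation is that combining it with (2) gives the optimal dependence on $\pi$ without reweighting by label.

## 4 Discussion and limitations

**Worst-case data.** The hard dataset has dimension $O(c^2T/\delta)$, is tuned to $\pi$, and relies on exact cancellation. The constants are not optimized. We do not claim that language data behaves this way.

**Stochasticity and continuous time.** We count full-batch steps. Minibatches and random perturbations can break the cancellation. A random initialization is covered only when its seed is fixed before the embedding is chosen. The theorem does not bound the elapsed time of a continuous-time flow, which uses infinitely many gradients.

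**The remaining gap.** For ordinary gradient queries, our bounds determine the polynomial exponent when $\alpha\le1/2$ and when $\alpha\ge1$. For $1/2<\alpha<1$, they show that the cost is polynomial but leave its exponent open. The method that matches the lower bound in this range stores a state for each sample.

**Balanced loss and training loss.** Corollary 4 concerns $\bar{\mathcal L}$, which measures whether most classes have been learned. It does not guarantee a small loss on the few most frequent classes, and hence does not bound the original Zipf-weighted loss.

**Tokenization.** In terms of the Rényi entropy $H_2(\pi)=-\log\sum_k\pi_k^2$,

$$\kappa(\pi)=\exp\big(\tfrac12(\log c-H_2(\pi))\big).$$

Zouhar et al. (2023) found that a normalized Rényi entropy of the token distribution predicts translation quality. Corollary 3 gives a related quantity a precise meaning for optimization, although changing the tokenizer may also change $R$.

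## 5 Conclusion

The frequency independence proved by Kunstner et al. (2024) does not extend to all separable softmax problems with a well-conditioned balanced loss, for Adam or any other deterministic first-order method. The worst-case price of imbalance is of order at least $\sqrt c\,\|\pi\|_2$, and exactly that order for label-blind methods. Under Zipf's law this price is polynomial in the vocabulary size. For the class-balanced loss, square-root reweighting reduces it to at most a logarithm.

---

# Supplementary Material

## A The lower bound

We define the dataset and then prove Theorem 1 in four parts. Lemma 5 checks the class frequencies, Lemma 6 bounds the second moments, Lemma 7 constructs the separator, and Lemma 8 shows that coordinates are revealed slowly.

**Notation.** Let

$$S=\|\pi\|_2^2,\qquad \theta_j=\frac{\pi_j^2}{S},\qquad \Lambda_j=4+\frac{2\pi_j}{\delta S},\qquad n=\Big\lfloor\frac{2T}\delta\Big\rfloor\ge4.$$

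Then $\sum_j\theta_j=1$ and $\sum_j\Lambda_j\pi_j=4+2/\delta\le4/\delta$.

**The dataset.** Each ordered pair $(k,j)\in[c]^2$, including $k=j$, has its own block of coordinates, with basis vectors $u,v_0,\dots,v_{n+1}$. Within this block, write $\Lambda=\Lambda_j$ and define $a,\tau>0$ by

$$a=\frac{(1-\delta)^2\pi_k\theta_j}{n},\qquad \frac n{\tau^2}=\frac1\delta\Big(3\theta_j+\frac{48n^2\pi_k\Lambda_j\pi_j}{S}\Big).\tag{4}$$

The block contains the following samples. Masses are probabilities under the joint distribution of $(x,y)$.

| Type | Range | Label | Input | Mass |
|---|---|---|---|---|
| 1 | $1\le i\le n$ | $k$ | $\tau v_i$ | $a$ |
| 2 | $1\le i\le n$ | $k$ | $\frac\tau\delta\big(\frac u{\sqrt n}-v_i\big)$ | $\delta a$ |
| 3 | $0\le i\le n$ | $j$ | $\tau\Lambda(2n-i)(v_i-v_{i+1})$ | $a/\Lambda$ |
| 4 | $0\le i\le n$ | $j$ | $\frac\tau\delta\big(\frac u{\sqrt n}+\Lambda(n+i)(v_i-v_{i+1})\big)$ | $\delta a/\Lambda$ |

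Each class $k$ also has a private basis vector $f_k$. The input $f_k$, with label $k$, receives the mass needed to bring the class total to $\pi_k$.

**Lemma 5 (Class frequencies).** *The blocks give each class $j$ total mass at most $\pi_j$, so the dataset is well defined.*

*Proof.* Types 1 and 2 give class $j$ total mass $(1+\delta)(1-\delta)^2\pi_j\le(1-\delta)\pi_j$. In block $(k,j)$, types 3 and 4 have total mass

$$(n+1)(1+\delta)a/\Lambda_j\le2\pi_k\theta_j/\Lambda_j.$$

Summing over $k$ gives at most $2\theta_j/\Lambda_j\le\delta\pi_j$, since $\Lambda_j\ge2\pi_j/(\delta S)$. ∎

If $\pi$ and $\delta$ are rational, so are all masses. The distribution is then a finite training set with repeated samples.

**Lemma 6 (Second moments).** *The dataset satisfies $\sum_k\mathbb E_{\mu_k}[xx^\top]\preceq I$.*

*Proof.* A sample with mass $m$ and label $y$ contributes $(m/\pi_y)xx^\top$. The sum is block diagonal, and its entry on each $f_k$ is at most 1.

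Fix a block and a unit vector with coordinates $\xi_u,\xi_0,\dots,\xi_{n+1}$. Using $(r+s)^2\le2r^2+2s^2$, types 1 and 2 contribute to the quadratic form

$$\frac{\tau^2a}{\pi_k}\sum_{i=1}^n\Big[\xi_i^2+\frac1\delta\Big(\frac{\xi_u}{\sqrt n}-\xi_i\Big)^2\Big]\le\frac{\tau^2a}{\delta\pi_k}\Big[3\sum_{i=1}^n\xi_i^2+2\xi_u^2\Big]\le\frac{3\tau^2a}{\delta\pi_k}.$$

For types 3 and 4, both $2n-i$ and $n+i$ are at most $2n$, and $\sum_{i=0}^n(\xi_i-\xi_{i+1})^2\le4\sum_{i=0}^{n+1}\xi_i^2$. Their contribution is at most

$$\frac{\tau^2a}{\delta\Lambda\pi_j}\Big[12\Lambda^2n^2\sum_{i=0}^n(\xi_i-\xi_{i+1})^2+\frac{2(n+1)}n\xi_u^2\Big]\le\frac{48\tau^2a\Lambda n^2}{\delta\pi_j}.$$

Since $a\le\pi_k\theta_j/n$ and $\theta_j/\pi_j=\pi_j/S$, the two contributions sum to at most

$$\frac{\tau^2}{\delta n}\Big(3\theta_j+\frac{48n^2\pi_k\Lambda_j\pi_j}{S}\Big)=1.\qquad∎$$

**Lemma 7 (Separator).** *There is a matrix $W^*$ with margin at least 1 on every sample and $\|W^*\|_F^2\le R^2c$.*

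*Proof.* Set $W^*f_k=e_k$. We define $W^*$ on each block through a vector $\omega$ with $\omega_u=3\sqrt n$.

If $k\ne j$, take $\omega_{v_i}=1+i/n$ and let $W^*$ equal $(e_k-e_j)\omega^\top/\tau$ on the block. For types 1 and 2, the values of $\langle\omega,x\rangle/\tau$ are

$$1+\frac in\ge1,\qquad \frac1\delta\Big(2-\frac in\Big)\ge1.$$

For types 3 and 4, using $\Lambda\ge4$, they are

$$-\Lambda\frac{2n-i}n\le-1,\qquad \frac1\delta\Big(3-\Lambda\frac{n+i}n\Big)\le-1.$$

In each case, the correct logit is at least 1 and all others are at most 0.

If $k=j$, take $\omega_{v_i}=2-i/n$ and let $W^*$ equal $e_k\omega^\top/\tau$ on the block. The four values are

$$2-\frac in,\qquad \frac1\delta\Big(1+\frac in\Big),\qquad \Lambda\frac{2n-i}n,\qquad \frac1\delta\Big(3+\Lambda\frac{n+i}n\Big).$$

All are at least 1, so the margin condition holds again.

In both cases, $n\ge4$ gives $\|\omega\|^2\le9n+(n+2)(9/4)^2\le17n$. Each block therefore contributes at most $34n/\tau^2$ to $\|W^*\|_F^2$. Summing (4) over the blocks,

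$$\|W^*\|_F^2\le c+34\Big(\frac{3c}\delta+\frac{192n^2}{\delta^2S}\Big).$$

The hypotheses of Theorem 1 give $1/\delta\le R^2/400$ and $n\le2T/\delta\le\delta R\sqrt{cS}/100$. Hence

$$\|W^*\|_F^2\le\Big(\frac{103}{400}+\frac{34\cdot192}{10^4}\Big)R^2c<R^2c.\qquad∎$$

Give the coordinates $u$ and $f_k$ **depth** 1, and give $v_i$ depth $1+\min\{i,n+1-i\}$. Let $\mathcal V_t$ be the set of matrices whose columns of depth greater than $t$ are zero. In particular, $\mathcal V_0=\{0\}$.

**Lemma 8 (Cancellation).** *If $W_0,\dots,W_t\in\mathcal V_t$, then $G_t\in\mathcal V_{t+1}$ for every function $\phi_t$.*

*Proof.* A coordinate of depth at least $t+2$ is some $v_i$ with $1\le i\le n$, in a block $(k,j)$. The coordinates $v_{i-1},v_i,v_{i+1}$ all have depth at least $t+1$, so every query vanishes on them.

Six samples have a nonzero $v_i$ coordinate: types 1 and 2 with index $i$, and types 3 and 4 with indices $i-1$ and $i$.

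The three samples of types 1 and 3 have zero logits under every query. They share a value $\phi^0$ of $\phi_t$, and their contribution to column $v_i$ of (1) is

$$\tau a(\phi^0-e_k)+\tau a\big[(2n-i)-(2n-i+1)\big](\phi^0-e_j)=\tau a(e_j-e_k).$$

The three samples of types 2 and 4 have logits $\tau W_su/(\delta\sqrt n)$ under query $W_s$. They share a value $\phi^u$, and their contribution is

$$-\tau a(\phi^u-e_k)+\tau a\big[(n+i)-(n+i-1)\big](\phi^u-e_j)=\tau a(e_k-e_j).$$

The two contributions sum to zero. ∎

**Proof of Theorem 1.** Lemmas 5–7 show that the dataset has frequencies $\pi$ and satisfies Assumption 1.

*Every $W\in\mathcal V_T$ has large loss on every class.* In each block, $v_i$ has depth greater than $T$ when $T\le i\le n+1-T$. Since $\delta n\ge2T-\delta$, the number of these indices is $n+2-2T\ge(1-\delta)n$. The corresponding type 1 samples have zero logits and loss $\log c$. All other losses are nonnegative, so

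$$\ell_k(W)\ge\frac1{\pi_k}\sum_j(1-\delta)n\cdot\frac{(1-\delta)^2\pi_k\theta_j}n\,\log c=(1-\delta)^3\log c.\tag{5}$$

*Column-respecting methods.* Write $W_T$ for the output. We have $W_0=0$, and Lemma 8 gives $W_t\in\mathcal V_t$ by induction. Equation (5) applies to $W_T$.

*General deterministic methods.* Let $d$ be the dimension of the dataset, and run the method in dimension $D=d+c(T+1)$. We build a matrix $Q\in\mathbb R^{D\times d}$ with orthonormal columns $q_1,\dots,q_d$, choosing them in order of depth.

Suppose the columns of depth at most $t$ have been chosen and the method queries $W_t$, with $t<T$.

1. Define $\widetilde W_t\in\mathcal V_t$ to have column $W_tq_r$ for each coordinate $r$ of depth at most $t$.
2. Choose the columns of $Q$ of depth $t+1$ to be orthonormal, and orthogonal to the earlier columns and to all rows of $W_0,\dots,W_t$.
3. Compute the answer $\widetilde G_t$ on the original dataset, using $\widetilde W_0,\dots,\widetilde W_t$ and $\phi_t$. Return $\widetilde G_tQ^\top$ and the class losses at $\widetilde W_t$.

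By Lemma 8, the product in the third step involves only columns of $Q$ that have already been chosen.

When the method outputs $W_T$, define $\widetilde W_T$ in the same way. Choose the remaining columns of $Q$ orthonormal, and orthogonal to the earlier ones and to all rows of $W_0,\dots,W_T$. There are at most $c(T+1)$ such rows, so dimension $D$ suffices.

By construction, $W_tQ=\widetilde W_t$ for every $t\le T$. The answers given are therefore the true answers on the dataset with inputs $Qx$. That dataset satisfies Assumption 1 with separator $W^*Q^\top$. The class losses of the output equal those of $\widetilde W_T\in\mathcal V_T$ on the original data, and (5) completes the proof. ∎

**Inputs of equal norm.** Let $M$ be the largest input norm, and add $N\ge cM^2$ new basis vectors $g_1,\dots,g_N$. Split each sample equally among the $2N$ inputs $x\pm\sqrt{M^2-\|x\|^2}\,g_r$, all of norm $M$. Cross moments vanish, and the summed second moment on the new coordinates is at most $(cM^2/N)I\preceq I$. Extending $W^*$ by zero preserves Assumption 1. If all queries vanish on the new coordinates, the two signs cancel in (1). We can thus give these coordinates infinite depth, and the proof is unchanged.

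**A bias term.** Suppose the method also trains a bias $b$ and receives its gradient. The bias can be absorbed into $\phi_t$, so Lemma 8 still holds. The losses and the bias gradient depend on the weights only through the matrices $\widetilde W_t$, so the embedding argument also holds. The samples counted in (5) now receive the common prediction $\sigma(b)$, giving $\ell_k\ge-(1-\delta)^3\log\sigma(b)_k$. By Gibbs' inequality,

$$\mathcal L_\pi\ge(1-\delta)^3H(\pi),\qquad \bar{\mathcal L}\ge(1-\delta)^3\log c.$$

## B The upper bounds

Let $U=2\log(c)\,W^*$ and $B=2R\sqrt c\log c$. Assumption 1 gives

$$\|U\|_F\le B,\qquad \mathcal L_\pi(U)\le\log\big(1+(c-1)c^{-2}\big)\le\frac1c.$$

We will use the identity $B\|\pi\|_2=2R\kappa(\pi)\log c$.

### B.1 Gradient descent and acceleration

**Proof of Theorem 2(a).** Since $\|\sigma(z)-e_y\|\le\sqrt2$, equation (2) gives $\|\nabla\mathcal L_\pi(W)\|_F\le\sqrt2\|\pi\|_2$ for all $W$. Run GD from zero with step-size $\eta$, and return the average of $W_0,\dots,W_{T-1}$. Expanding $\|W_{t+1}-U\|_F^2$ and using convexity,

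$$\mathcal L_\pi(W_t)-\mathcal L_\pi(U)\le\frac{\|W_t-U\|_F^2-\|W_{t+1}-U\|_F^2}{2\eta}+\eta\|\pi\|_2^2.$$

Summing and applying Jensen's inequality bounds $\mathcal L_\pi(\widehat W)-\mathcal L_\pi(U)$ by $B^2/(2\eta T)+\eta\|\pi\|_2^2$. The choice $\eta=B/(\sqrt{2T}\|\pi\|_2)$ makes this $\sqrt2B\|\pi\|_2/\sqrt T$. ∎

**Proof of Theorem 2(b).** We use Theorem 4.4 of Beck and Teboulle (2009) in the following form. If $f$ is convex with $L$-Lipschitz gradient and $W^\circ$ minimizes $f$ over a closed convex set, then projected accelerated GD with step-size $1/L$ satisfies

$$f(W_T)-f(W^\circ)\le\frac{2L\|W_0-W^\circ\|_F^2}{(T+1)^2}.$$

For $p\in\Delta_c$, the absolute row sums of $\operatorname{Diag}(p)-pp^\top$ are $2p_i(1-p_i)\le1/2$. Also $\mathbb E_\pi[xx^\top]\preceq\pi_{\max}I$. Thus we can take $L=\pi_{\max}/2$ for $\mathcal L_\pi$. Start from zero and project onto the ball of radius $B$, which contains $U$. The loss after $T$ steps is at most $1/c+\pi_{\max}B^2/T^2$. ∎

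### B.2 The label-blind method

Write $\operatorname{lse}(z)=\log\sum_ke^{z_k}=\max_{p\in\Delta_c}\{\langle p,z\rangle+H(p)\}$. We first bound the error on one sample, then average over samples.

**Lemma 9 (One sample).** *For any vectors $z_0=0,z_1,\dots,z_T$, the predictions in (3) satisfy*

$$T\operatorname{lse}\Big(\frac1T\sum_{t=1}^Tz_t\Big)\le\sum_{t=1}^T\big[\langle\phi_{t-1},z_t\rangle+H(\phi_{t-1})\big]+\frac52\lambda_T.$$

*Proof.* Define

$$\Phi_t(p)=\Big\langle p,\sum_{s=1}^tz_s\Big\rangle+tH(p)-\frac{\lambda_t}2\|p\|^2,\qquad \Psi_t(p)=\Phi_{t-1}(p)+\langle p,z_{t-1}\rangle+H(p).$$

The function $\Psi_t$ is $\lambda_{t-1}$-strongly concave, and $\phi_{t-1}$ maximizes it over $\Delta_c$. Fix $p\in\Delta_c$, and put $r=\|p-\phi_{t-1}\|\le\sqrt2$ and $h=\|z_t-z_{t-1}\|$. Since $\lambda_t\ge\lambda_{t-1}$,

$$\begin{aligned}\Phi_t(p)&\le\Psi_t(p)+\langle p,z_t-z_{t-1}\rangle\\&\le\Psi_t(\phi_{t-1})-\frac{\lambda_{t-1}}2r^2+\langle\phi_{t-1},z_t-z_{t-1}\rangle+hr\\&\le\max\Phi_{t-1}+\langle\phi_{t-1},z_t\rangle+H(\phi_{t-1})+hr-\frac{\lambda_{t-1}}2r^2.\end{aligned}$$

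If $\lambda_t=0$, the last two terms vanish. Otherwise, $h^2=\lambda_t^2-\lambda_{t-1}^2\le2\lambda_t(\lambda_t-\lambda_{t-1})$ gives

$$hr-\frac{\lambda_{t-1}}2r^2\le\frac{h^2}{2\lambda_t}+\frac{\lambda_t-\lambda_{t-1}}2r^2\le2(\lambda_t-\lambda_{t-1}).$$

Maximizing over $p$ and summing from $\Phi_0=0$,

$$\max\Phi_T\le\sum_{t=1}^T\big[\langle\phi_{t-1},z_t\rangle+H(\phi_{t-1})\big]+2\lambda_T.$$

Finally, $\|p\|\le1$ on $\Delta_c$, so $\max\Phi_T\ge T\operatorname{lse}\big(\frac1T\sum_tz_t\big)-\lambda_T/2$. ∎

**Proof of Theorem 2(c).** Apply Lemma 9 with $z_t=W_tx$, subtract $\sum_t\langle e_y,z_t\rangle$ from both sides, and take expectations:

$$T\mathcal L_\pi(\widehat W)\le\sum_{t=1}^T\big[\langle G_{t-1},W_t\rangle+\mathbb E_\pi H(\phi_{t-1})\big]+\frac52\mathbb E_\pi\lambda_T.\tag{6}$$

Let $P=\sum_{t=1}^T\|W_t-W_{t-1}\|_F^2$. The update $W_t=W_{t-1}-\eta G_{t-1}$ gives

$$\langle G_{t-1},W_t-U\rangle=\frac{\|W_{t-1}-U\|_F^2-\|W_t-U\|_F^2-\|W_t-W_{t-1}\|_F^2}{2\eta}.$$

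These terms sum to at most $(B^2-P)/(2\eta)$. The variational formula for $\operatorname{lse}$ gives

$$\langle G_{t-1},U\rangle+\mathbb E_\pi H(\phi_{t-1})\le\mathcal L_\pi(U).$$

As in (2), Cauchy–Schwarz and Assumption 1 give

$$\mathbb E_\pi\lambda_T\le\|\pi\|_2\Big(\sum_k\mathbb E_{\mu_k}\sum_{t=1}^T\|(W_t-W_{t-1})x\|^2\Big)^{1/2}\le\|\pi\|_2\sqrt P.$$

Substituting into (6) and maximizing over $P\ge0$,

$$T\big(\mathcal L_\pi(\widehat W)-\mathcal L_\pi(U)\big)\le\frac{B^2-P}{2\eta}+\frac52\|\pi\|_2\sqrt P\le\frac{B^2}{2\eta}+\frac{25}8\eta\|\pi\|_2^2.$$

With $\eta=2B/(5\|\pi\|_2)$, the right side equals $\frac52B\|\pi\|_2=5R\kappa(\pi)\log c$. ∎

## C Step counts for power laws and reweighting

**Proof of Corollary 3.** Choose $\delta\in(0,1/2]$ with $(1-\delta)^3>\varepsilon$, and require $R\ge200/\delta^2$. Theorem 1 then applies with $T=\lfloor\delta^2R\kappa(\pi)/200\rfloor\ge1$, which proves the lower bounds. For the upper bounds, require $1/c\le(\varepsilon/2)\log c$ and solve $E_T\le\varepsilon/2$ in Theorem 2. ∎

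For $\pi_k\propto k^{-\alpha}$, we have

$$\kappa(\pi)=\sqrt c\ \frac{\big(\sum_{k\le c}k^{-2\alpha}\big)^{1/2}}{\sum_{k\le c}k^{-\alpha}},\qquad \pi_{\max}=\frac1{\sum_{k\le c}k^{-\alpha}}.$$

The sum $\sum_{k\le c}k^{-\gamma}$ has order $c^{1-\gamma}$, $\log c$ or $1$ when $\gamma<1$, $\gamma=1$ or $\gamma>1$, respectively. This gives the table in Section 2.5.

**Proof of Corollary 4.** Up to a known constant factor, the reweighted loss is $\mathcal L_{\tilde\pi}$ with $\tilde\pi_k\propto k^{-(1-\beta)}$. Apply Theorem 1 to $\tilde\pi$, with $\delta$ chosen as above. Its conclusion holds for every class and hence for $\bar{\mathcal L}$. The values of $\kappa(\tilde\pi)$ at $\alpha=1-\beta$ give the two lower bounds.

For $\beta\ge1/2$, we have $\sum_{k\le c}k^{\beta-1}\le\int_0^cr^{\beta-1}\,dr=c^\beta/\beta$. Thus $\tilde\pi_k\ge\beta/c\ge1/(2c)$ for every $k$, and $\bar{\mathcal L}\le2\mathcal L_{\tilde\pi}$. By Theorem 2(a), averaged GD reaches the target in $O(R^2\kappa(\tilde\pi)^2/\varepsilon^2)$ steps for large $c$. This is $O(\log c)$ at $\beta=1/2$ and $O(1)$ for $\beta>1/2$. ∎
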